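\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\npar}{par}

\begin{document}

\title[]{Finding Consensus Bayesian Network Structures when the Experts Nearly Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that several experts give us a Bayesian network (BN) each, and that we want the structure with the fewest parameters that asserts no independence some expert rejects. Finding this consensus structure is NP-hard. In this paper, we ask whether it remains hard when the BNs are large but the experts nearly agree. We prove that it does not: If the consensus structure has at most $k$ more arcs than each of the given structures, then it can be found in $2^{O(k^2)} N^{O(1)}$ time, where $N$ is the total number of parameters in the given BNs. Nothing is assumed about the number of experts, or about the treewidth or the node orderings of their BNs. We also prove that every expert must be close for this to work: If the consensus structure is only known to be close to one of the given structures, then the problem is W[1]-hard.
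\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The structure of a Bayesian network (BN) is a directed and acyclic graph (DAG), which encodes a set of conditional independences. When $m$ experts propose DAGs $G^1, \ldots, G^m$ for the same domain, a cautious way of combining them is to keep only independences that all of them accept. \citet{Pena2011} calls a DAG that does so with the fewest parameters a consensus DAG. He shows that it need not be unique up to equivalence, and that finding one is NP-hard.

The experts in that hardness proof disagree everywhere: Each gadget of the reduction forces new arcs into the consensus DAG. However, experts who model the same domain may well agree on most of a large BN. In this paper, we ask whether consensus is hard because the BNs are large or because the experts disagree. We measure disagreement by the largest number $k$ of arcs that an expert has to accept on top of her own. The answer is not obvious, because a small $k$ does not confine the problem to a small part of the BN. One new arc may allow an arbitrarily long path to be reversed. So, the cheapest way of settling a dispute may be an arc that no expert has proposed, far from any node in dispute. Moreover, each expert may lack different arcs, so the number of disputes is not bounded in terms of $k$.

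We prove two results. First, the consensus DAGs that have at most $k$ more arcs than \emph{each} given DAG can all be found, up to equivalence, in $2^{O(k^2)} N^{O(1)}$ time. Here, $N$ is the total number of parameters in the given BNs, and its exponent does not depend on $k$. Second, no runtime of the form $f(k) N^{O(1)}$ is possible if ``each'' is replaced by ``some'', unless FPT $=$ W[1]. In particular, the decision problem in \citep{Pena2011} is fixed-parameter tractable in the excess of parameters over the simplest expert, and W[1]-hard in the excess over the most complex one.

To our knowledge, this is the first exact algorithm for the problem whose exponential cost depends on the disagreement alone. \citet{MA1992,MA1993} fix a node ordering, make each DAG consistent with it by arc reversals, and take the union. \citet{Pena2011} corrects their reordering methods and proves that the outcome is optimal for the ordering chosen, which leaves the ordering to be found. \citet{SagradoMoral2003} study the case where the given DAGs share an ordering. \citet{Puerta2021} choose the ordering greedily. The best ordering can be found by dynamic programming over sets of nodes, as in \citep{Silander2006}, but this takes time exponential in the number of nodes. More recent works \citep{Torrijos2025,Torrijos2026a,Torrijos2026b} use greedy or genetic search, and discard some of the experts' dependences to keep the result sparse. The parameterized complexity of learning a DAG from local scores is studied by \citet{Ordyniak2013}, among others, but their input and parameters differ from ours.

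We borrow several ideas. Measuring the cost of aggregation by the distance between the inputs is familiar from rank aggregation \citep{Betzler2009}. We represent a DAG by its characteristic imset \citep{Studeny2010}, and we recover a DAG from it with the procedure of \citet{DorTarsi1992}. The fact that a long chordless cycle needs many chords is used as in the algorithms for minimum fill-in \citep{Cai1996,Kaplan1999}. The new steps are Lemma \ref{lem:stuck}, which finds $O(k)$ candidate places for repairing an obstruction to acyclicity however large the obstruction is, and Lemma \ref{lem:merge}, which keeps the search independent of the number of experts.

The paper proceeds as follows. Section \ref{sec:prelim} fixes the notation. Section \ref{sec:method} states the main result and presents our algorithm, which we call Method C. Sections \ref{sec:correct} and \ref{sec:efficient} prove that it is correct and efficient. Section \ref{sec:hard} contains the hardness result, and Section \ref{sec:discussion} some discussion.

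\section{Preliminaries}\label{sec:prelim}

All the DAGs are over a set $V$ of $n$ nodes, unless otherwise stated. The node $v$ has $r_v \geq 2$ states, and $Pa_G(v)$ denotes its parents in $G$. The \emph{number of parameters} of $G$ is $\npar(G)=\sum_v (r_v-1) \prod_{u \in Pa_G(v)} r_u$. An \emph{edge} is an unordered pair of adjacent nodes, and a \emph{sink} is a node without children. A \emph{v-structure} is a subgraph $a \rightarrow c \leftarrow b$ with $a$ and $b$ non-adjacent. We call $a$ and $b$ its \emph{tails}. The \emph{moral graph} of $G$ consists of the edges of $G$ and an edge between the tails of each v-structure. The subgraph induced by $W \subseteq V$ is denoted $G[W]$.

Let $I(G)$ denote the separation statements of $G$. We write $G \leq H$ if $I(H) \subseteq I(G)$. Two DAGs are \emph{equivalent} if $I(G)=I(H)$. We use three standard facts \citep{Lauritzen1990,Pearl1988}. In the last two, predecessors are taken in a node ordering consistent with $H$.
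\begin{itemize}
\item[(F1)] $Z$ separates $a$ from $b$ in $G$ iff it does so in the moral graph of the subgraph induced by $Z \cup \{a,b\}$ and their ancestors.
\item[(F2)] $G \leq H$ iff every node $v$ is separated in $G$ from its other predecessors by $Pa_H(v)$. Thus, $G \leq H$ can be checked in polynomial time.
\item[(F3)] If $G \leq H$, $a$ precedes $b$, and the other predecessors of $b$ do not separate $a$ from $b$ in $G$, then $a \rightarrow b$ is in $H$.
\end{itemize}

A \emph{common map} of $G^1, \ldots, G^m$ is a DAG $H$ with $G^i \leq H$ for all $i$. A \emph{consensus DAG} is a common map with the fewest parameters. The problem CONSENSUS asks whether there is a common map with at most $d$ parameters. A common map is \emph{$k$-close} if it has at most $k$ more arcs than $G^i$ for every $i$. We let $N=\sum_i \npar(G^i)$, and we let $\Delta$ denote the largest in-degree in the given DAGs. Note that $N \geq mn$ and $N \geq 2^{\Delta}$.

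The \emph{characteristic family} of $G$ is
\[
\C(G)=\{S \subseteq V : S \setminus \{v\} \subseteq Pa_G(v) \text{ for some } v \in S\}.
\]
Apart from the singletons, this is the support of the characteristic imset of \citet{Studeny2010}. The node $v$ is unique, and we call it the \emph{head} of $S$ in $G$. In other words, $S \in \C(G)$ iff the last node of $S$ in an ordering consistent with $G$ is adjacent to the rest of $S$. Note that $\C(G[W])$ consists of the members of $\C(G)$ contained in $W$. Grouping the members by their heads gives
\begin{equation}\label{eq:par}
\npar(G)=\sum_{S \in \C(G)} \prod_{v \in S} (r_v-1).
\end{equation}
An \emph{interval} is a family $[e,T]=\{S : e \subseteq S \subseteq T\}$ with $|e|=2$ and $e \subseteq T$.

In an undirected graph, a \emph{hole} is a chordless cycle with at least four nodes, and a node is \emph{simplicial} if its neighbors are pairwise adjacent.

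We need three auxiliary lemmas, which are proven in the appendix. The second is essentially the characterization of inclusion by standard imsets in \citep[Chapter 8]{Studeny2005}. The third is due to \citet{Farber1986} for graphs without holes.

\begin{lem}\label{lem:three}
If every member of $\C(K)$ with at most three nodes is in $\C(H)$, then $\C(K) \subseteq \C(H)$.
\end{lem}

\begin{lem}\label{lem:intervals}
$G \leq H$ iff $\C(G) \subseteq \C(H)$ and $\C(H) \setminus \C(G)$ is a disjoint union of intervals. In that case, there is exactly one interval $[e,T]$ for each edge $e$ of $H$ that is not in $G$, and the largest in-degree in $H$ exceeds that in $G$ by at most the number of such edges.
\end{lem}

It follows that $G$ and $H$ are equivalent iff $\C(G)=\C(H)$. It also follows that $G \leq H$ implies $G[W] \leq H[W]$ for all $W$.

\begin{lem}\label{lem:path}
Let $b$ be a node of an undirected graph that is neither simplicial nor on a hole. Then, $b$ is an interior node of a chordless path each of whose ends is simplicial or on a hole. Such a path can be found in polynomial time, and so can a hole through a given node if there is one.
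\end{lem}

\section{Finding a Consensus DAG Close to All the Experts}\label{sec:method}

The following is the main result of this paper.

\begin{thm}\label{the:main}
Given $G^1, \ldots, G^m$ and $k \geq 1$, a list of common maps with the following property can be computed in $2^{O(k^2)} N^{O(1)}$ time: For every $k$-close common map $H$, the list contains a DAG $K$ with $\C(K) \subseteq \C(H)$. The list has at most $2^{O(k^2)} (\Delta+1)^{O(k)}$ members.
\end{thm}

\begin{cor}\label{cor:main}
\leavevmode
\begin{enumerate}
\item Every $k$-close consensus DAG is equivalent to a member of the list. Thus, the number of non-equivalent ones is bounded independently of $n$ and $m$.
\item CONSENSUS can be solved in $2^{O(k^2)} N^{O(1)}$ time, where $k=d-\min_i \npar(G^i)$.
\item A common map with the fewest arcs can be found in $2^{O(k^2)} N^{O(1)}$ time, where $k$ is the smallest number for which it is $k$-close.
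\end{enumerate}
\end{cor}

\begin{proof}
By Equation \ref{eq:par}, $\C(K) \subsetneq \C(H)$ implies $\npar(K)<\npar(H)$. This gives (1). By the same equation and Lemma \ref{lem:intervals}, each extra arc costs at least one parameter. So, every solution to CONSENSUS is $k$-close, which gives (2). For (3), note that $K$ has no more arcs than $H$, and increase $k$ until the list has a $k$-close member.
\end{proof}

We describe Method C as an algorithm that makes guesses. The list in Theorem \ref{the:main} is obtained by trying all of them. In this section and the next, we fix a $k$-close common map $H$ and an ordering $\alpha$ consistent with it. The words first, last, precede and after refer to $\alpha$, unless otherwise stated. Of course, Method C knows neither $H$ nor $\alpha$.

Let $G=G^1$ and $w=\Delta+k+1$. Let $\E$ denote the edges of $H$ that are not in $G$, and $D^*$ the set of their ends. Then, $|\E| \leq k$ and $|D^*| \leq 2k$. By Lemma \ref{lem:intervals}, every member of $\C(H)$ has at most $w$ nodes, and we can fix a partition
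\[
\C(H) \setminus \C(G) = \bigsqcup_{e \in \E} [e,T_e].
\]
Method C discovers this partition piece by piece. Its \emph{state} consists of an ordered set of nodes $D$, a set $\E_D$ of pairs in $D$, a set of nodes $L_e \supseteq e$ for each $e \in \E_D$, and a partition of $\E_D \cup \{0\}$ into \emph{classes}, where $0$ is a dummy element. A node is \emph{hidden} if it is in $D^* \setminus D$. A set is \emph{clear} if it has no hidden node. The state is \emph{valid} if the following holds.
\begin{itemize}
\item[(V1)] $D \subseteq D^*$, $D$ is ordered as in $\alpha$, and $\E_D=\{e \in \E : e \subseteq D\}$.
\item[(V2)] $T_e \cap D \subseteq L_e \subseteq T_e$ and $L_e$ is clear, for all $e \in \E_D$.
\item[(V3)] Let $Y_e=T_e \setminus (L_e \cup D^*)$ and $Y_0=\emptyset$. Then, $Y_e=Y_f$ whenever $e$ and $f$ are in the same class.
\end{itemize}
The \emph{empty state}, which has $D=\emptyset$, is valid. The \emph{known family} is
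\[
\F=\C(G) \cup \bigcup_{e \in \E_D} [e,L_e],
\]
and $U$ denotes the undirected graph whose edges are the pairs in $\F$. In a valid state, $\F \subseteq \C(H)$, and every edge of $H$ that is not in $U$ has a hidden end.

Let $S \in \C(H)$ be clear. Its \emph{label} is $\lambda(S)=0$ if $S \in \C(G)$, and $\lambda(S)=e$ if $S \in [e,T_e]$. In the latter case, $e \in \E_D$ and $S \cap D \in [e,L_e]$. Since the intervals are disjoint, this identifies $e$. Thus, the label can be computed from the state. Moreover,
\begin{equation}\label{eq:known}
S \in \F \iff S \cap Y_{\lambda(S)}=\emptyset.
\end{equation}

The following operations keep the state valid, provided that the guesses are right.
\begin{itemize}
\item \emph{Exposing} a hidden node $x$. Add $x$ to $D$ and guess its position. For each $e \in \E_D$, guess whether $x \in T_e$ and, if so, add $x$ to $L_e$. Then, guess the edges of $\E$ between $x$ and $D$, and add them to $\E_D$. For each such edge $e$, guess $L_e=T_e \cap D$ and put $e$ in a class of its own.
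\item \emph{Enlarging} $e$ by a set $R \subseteq Y_e$. Add $R$ to $L_f$ for every edge $f$ in the class of $e$.
\item \emph{Learning} a clear set $S \in \C(H) \setminus \F$. Enlarge $e=\lambda(S)$ by $S \setminus L_e$, which is a non-empty subset of $Y_e$. This involves no guess.
\end{itemize}

Finally, we explain how to turn $\F$ into a DAG. A \emph{triple} is a path $a - c - b$ in $U$ whose ends are non-adjacent in $U$. It is \emph{converging} if $\{a,b,c\} \in \F$. A triple \emph{blocks} its two ends if it is converging, and its middle node otherwise. \emph{Peeling} starts with $W=V$ and repeatedly removes from $W$ a node that is not blocked by any triple contained in $W$. If $W$ does not become empty, then peeling gets \emph{stuck}. Otherwise, it yields the DAG $K$ obtained by directing each edge of $U$ towards the end that was removed earlier. By considering which node of a triple is removed first, we see that the v-structures of $K$ are exactly the converging triples.

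\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Method C($G^1, \ldots, G^m$, $k$)}\\
\\
1 & Start in the empty state\\
2 & If peeling gets stuck then obtain $S$ and $Q$ from Lemma \ref{lem:stuck} and go to line 7\\
3 & Let $K$ denote the DAG that peeling yields\\
4 & If $\C(K) \neq \F$ or $\C(G^i) \not\subseteq \F$ for some $i$ then\\
& \hspace{0.2cm} obtain $S$ and $Q$ from Lemma \ref{lem:mismatch} and go to line 7\\
5 & If $G^i \leq K$ for all $i$ then return $K$\\
6 & Take an $i$ with $G^i \not\leq K$ and obtain $Q$ from Lemma \ref{lem:merge}\\
7 & Guess whether $Q$ is clear\\
8 & If it is not then guess a hidden node in $Q$ and expose it\\
9 & If it is and $Q$ comes from line 2 or 4 then learn $S$\\
10 & If it is and $Q$ comes from line 6 then merge two classes as in Lemma \ref{lem:merge}\\
11 & Go to line 2\\
\\
\hline
\\
\end{tabular}
\caption{Method C.}\label{fig:method}
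\end{figure}

Figure \ref{fig:method} shows the pseudocode of Method C. The three lemmas it calls are in the next section. Their constructions use only the input, the state and the guesses. After a wrong guess, a construction may be undefined, or a size bound that holds for valid states may be exceeded. The run is then abandoned.

\section{Method C is Correct}\label{sec:correct}

We assume throughout this section that the state is valid. We start with the case where $\F$ cannot be turned into a DAG.

\begin{lem}\label{lem:stuck}
If peeling gets stuck, then we can compute in polynomial time sets $S \subseteq Q$ such that $|Q|=O(k)$ and, if $Q$ is clear, then $S \in \C(H) \setminus \F$.
\end{lem}

\begin{proof}
Let $W$ be the set at which peeling gets stuck. For each node of $W$, fix a triple in $W$ that blocks it. Let $t \in W \setminus D$. All the edges of $U$ at $t$ are edges of $G$. We consider three cases, according to the triple fixed for $t$.
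\begin{description}
\item[Case 1] It is a converging triple $t - c - q$ in $\C(G)$. Then, $t$ is a tail of a v-structure of $G[W]$.
\item[Case 2] It is a converging triple $t - c - q$ that is not in $\C(G)$. Then, it is in some $[e,L_e]$. So, it is clear and $e=\{c,q\}$. Then, $t$ and $q$ are non-adjacent in $H$, and the head of the triple in $H$ is $c$. Thus, $t$ precedes $c \in D \cap W$.
\item[Case 3] It is a non-converging triple $a - t - b$. Then, $\{a,t,b\} \notin \C(G)$. Thus, $a$ or $b$ is a child of $t$ in $G[W]$.
\end{description}
Consequently, every sink of $G[W]$ is in $D \cap W$ or precedes a node in $D \cap W$. In particular, $D \cap W \neq \emptyset$. Let $v$ denote its last node, which we can read from the state. Call a node of $W$ \emph{late} if it comes after $v$. A late node is not in $D$, is not a sink of $G[W]$, and does not fall under Case 2.

Let $\Gamma$ be the union of $U[W]$ and the moral graph of $G[W]$. We make four claims.

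\medskip
\noindent \emph{Claim 1. Let $t$ be late and let $x \in W$ precede $t$. If $\Gamma$ has a path between $x$ and $t$ whose interior nodes all come after $t$, then $x \rightarrow t$ is in $H$.}

Every edge of the path has an end outside $D$. So, the path is in the moral graph of $G[W]$. Every node of $W$ is a sink of $G[W]$ or an ancestor of one, and all these sinks precede $t$. Then, by (F1), the other predecessors of $t$ in $W$ do not separate $x$ from $t$ in $G[W]$. The claim follows from (F3), because $G[W] \leq H[W]$.

\medskip
\noindent \emph{Claim 2. A late tail of a v-structure of $G[W]$ is hidden.}

The two tails are adjacent in $\Gamma$ and, by Claim 1 applied to the later one, also in $H$. So, both are in $D^*$. A late node is not in $D$.

\medskip
\noindent \emph{Claim 3. If $t$ is late and simplicial in $\Gamma$, then the triple fixed for $t$ has a hidden node.}

In Case 1, this is Claim 2. In Case 3, $a$ and $b$ are adjacent in $\Gamma$ but not in $U$. So, they are the tails of a v-structure of $G[W]$. If one of them is late, then Claim 2 applies. Otherwise, both precede $t$ and, thus, $\{a,t,b\} \in \C(H) \setminus \C(G)$. This set then contains an edge of $\E$, which can only be $\{a,b\}$. As this edge is not in $U$, it has a hidden end.

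\medskip
\noindent \emph{Claim 4. Let $P$ be a hole of $\Gamma$, or a chordless path of $\Gamma$ whose ends are not late. If $b$ is a late node on $P$, then there is a hidden node at distance at most $k+5$ from $b$ along $P$.}

Let $R$ be the maximal stretch of consecutive late nodes of $P$ that contains $b$, and let $l=|R|$. Take a node $t \in R$ other than the two that come first in $\alpha$. Walk from $t$ along $P$ in each direction until meeting a node that precedes $t$. The two nodes met are distinct, and they are parents of $t$ in $H$ by Claim 1. This gives at least $2(l-2)$ edges of $H$ that join a node of $R$ to a node of $P$. Since $P$ is chordless, $G$ has at most $l+1$ such edges. Thus, $2(l-2) \leq l+1+k$, i.e.\ $l \leq k+5$.

Now, let $t$ be the last node of $R$ in $\alpha$, and let $x$ and $y$ be its neighbors on $P$. By Claim 1, $\{x,t,y\} \in \C(H)$. This set is not in $\C(G)$, because $x$ and $y$ are non-adjacent in $\Gamma$. So, it contains an edge of $\E$. If $t$ is an end of that edge, then $t$ is hidden. Otherwise, the edge is $\{x,y\}$, which is not in $U$ and so has a hidden end. The nodes $x$, $t$ and $y$ are at distance at most $l$ from $b$. This proves the claim.

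\medskip
For $b \in W \setminus D$, define $Q(b)$ as follows.
\begin{itemize}
\item If $b$ is simplicial in $\Gamma$, then $Q(b)$ is the triple fixed for $b$.
\item If $b$ is on a hole of $\Gamma$, then $Q(b)$ consists of the nodes at distance at most $k+5$ from $b$ along one such hole.
\item Otherwise, take the path given by Lemma \ref{lem:path}. Then, $Q(b)$ consists of the nodes at distance at most $k+5$ from $b$ along it, together with $Q(z)$ for each end $z \notin D$. Note that $Q(z)$ is defined by one of the previous two items.
\end{itemize}
Then, $|Q(b)| \leq 3(2k+11)$. Moreover, $Q(b)$ has a hidden node whenever $b$ is late. In the first two items, this follows from Claims 3 and 4. In the third, it follows from the first two if an end of the path is late, and from Claim 4 otherwise.

Finally, let $S$ be the triple fixed for $v$, and let $Q=S \cup \bigcup_{b \in S \setminus D} Q(b)$. Assume that $Q$ is clear. Then, no node of $S$ is late, so $v$ is the last node of $S$. Moreover, the ends of the triple are non-adjacent in $H$. If the triple were converging, then $v$ would be one of its ends. However, $S$ would then be in $\C(H)$ with head $v$, which is a contradiction. Thus, $S \notin \F$ and $v$ is the middle node. As $v$ is last in $S$ and adjacent to the other two nodes, $S \in \C(H)$.
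\end{proof}

\begin{lem}\label{lem:mismatch}
Assume that peeling yields $K$. Then, $\C(K) \subseteq \C(H)$. Moreover, if $\C(K) \neq \F$ or $\C(G^i) \not\subseteq \F$ for some $i$, then we can compute sets $S \subseteq Q$ such that $|Q| \leq w$ and, if $Q$ is clear, then $S \in \C(H) \setminus \F$.
\end{lem}

\begin{proof}
The members of $\C(K)$ with two or three nodes are the edges of $U$, the triangles of $U$ and the converging triples. All of them are in $\C(H)$. So, $\C(K) \subseteq \C(H)$ by Lemma \ref{lem:three}. For the second statement, we consider two cases.
\begin{description}
\item[Case 1] Some member $S$ of $\C(K)$ or of some $\C(G^i)$ is not in $\F$. Then, $S \in \C(H) \setminus \F$ and we take $Q=S$.
\item[Case 2] Otherwise, there is some $Q \in \F \setminus \C(K)$. Let $t$ be the last node of $Q$ in an ordering consistent with $K$. Then, some other node $q \in Q$ is non-adjacent to $t$ in $U$. Assume that $Q$ is clear, and let $c$ be its head in $H$. As $t$ and $q$ are non-adjacent in $H$, neither is $c$. Then, $S=\{t,c,q\} \in \C(H)$ and $t - c - q$ is a triple. It is not converging, because $c \rightarrow t$ is in $K$. Thus, $S \notin \F$. It remains to see that $c$ can be computed. The label of $S$ is an edge of $\E_D$ contained in $S$, so $c$ is one of its ends. Thus, $c$ is the last node of $Q \cap D$. If $Q \cap D=\emptyset$, then $Q$ is not clear and any $S$ will do.
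\end{description}
\end{proof}

It may happen that $\C(G^i) \subseteq \C(K)$ and yet $G^i \not\leq K$. The next lemma shows that an expert who objects in this way points us to a hidden node or lets us merge two classes. Thus, there can be only $O(k)$ such objections in a run, however many experts there are.

\begin{lem}\label{lem:merge}
Assume that $\C(G^i) \subseteq \F = \C(K)$ and $G^i \not\leq K$. Let $Q$ be the union of $D$ and the members of $\F \setminus \C(G^i)$. Then, $|Q| \leq 2k+kw$. Moreover, if $Q$ is clear, then one guess among $2^{O(k)} w^2$ alternatives lets us perform some enlargements and merge two classes so that the state remains valid.
\end{lem}

\begin{proof}
By Lemma \ref{lem:intervals}, we can partition $\C(H) \setminus \C(G^i)$ into at most $k$ intervals, which we call \emph{$i$-intervals}. They cover $\F \setminus \C(G^i)$, which gives the bound on $|Q|$. Assume that $Q$ is clear. Let $D'$ consist of $D$ and the ends of the edges of $U$ that are not in $G^i$. Then, $D' \subseteq Q$ and $|D'| \leq 4k$. Note that if an $i$-interval $[f,T]$ has a clear member, then $f$ is an edge of $U$ and, thus, $f \subseteq D'$.

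We first show that some $i$-interval has two members $A,B \subseteq Q$ whose labels are in different classes. Assume the contrary, and let $[f,T]$ be an $i$-interval that meets $\F$. Then, $Y_{\lambda(S)}$ is the same set $Y$ for all its members $S \subseteq Q$. By Equation \ref{eq:known} and the definition of $Q$,
\[
[f,T] \cap \F = [f,(T \cap Q) \setminus Y].
\]
The right-hand side is an interval, since $f \in \F$ implies $f \cap Y=\emptyset$. So, $\C(K) \setminus \C(G^i)$ is a disjoint union of intervals. Then, $G^i \leq K$ by Lemma \ref{lem:intervals}, which is a contradiction.

Let $[f,T]$ be the $i$-interval that contains $A$ and $B$, and let $a=\lambda(A)$ and $b=\lambda(B)$. We may assume that $A$ has at most one node outside $D'$. To see it, replace $A$ by $A \cap D'$ if $a \neq 0$, and by $A \cap D'$ together with the head of $A$ in $G$ if $a=0$. This changes neither its label nor its $i$-interval. The same applies to $B$. Let $D''=D' \cup A \cup B$. We guess $A$, $B$, $Y_a \cap D''$ and $Y_b \cap D''$, for which there are $2^{O(k)} w^2$ alternatives. We enlarge $a$ by $Y_a \cap D''$ and $b$ by $Y_b \cap D''$. Hereinafter, $\F$, $Y_a$ and $Y_b$ refer to the resulting state. So, $Y_a$ and $Y_b$ are disjoint from $D''$, and $A,B \in \F$. Every member of $\F \setminus \C(G^i)$ is still clear, by (V2).

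Let $z \notin D''$ be a node that is not hidden, and let $X \in \{A,B\}$. Then,
\begin{align}
X \cup \{z\} \in \C(H) \setminus \C(G^i) &\iff z \in T, \label{eq:one}\\
X \cup \{z\} \in \C(H) \setminus \F &\iff z \in Y_{\lambda(X)}. \label{eq:two}
\end{align}
The implications from right to left are immediate. For the converse in Equation \ref{eq:one}, let $[f',T']$ be the $i$-interval of the clear set $X \cup \{z\}$. Then, $f' \subseteq D'$ and so $f' \subseteq X$. Thus, $X \in [f',T']$, which implies $T'=T$. For the converse in Equation \ref{eq:two}, let $e=\lambda(X \cup \{z\})$. Then, $e \subseteq D$ and so $e \subseteq X$. Thus, $\lambda(X)=e$, and $z \in Y_e$ follows from Equation \ref{eq:known} and $X \in \F$.

We now claim that
\[
Y_a \setminus Y_b=\{z \notin D'' : B \cup \{z\} \in \F \setminus \C(G^i) \text{ and } A \cup \{z\} \notin \F\}.
\]
Neither side has a hidden node or a node in $D''$, so Equations \ref{eq:one} and \ref{eq:two} apply. If $z \in Y_a \setminus Y_b$, then $A \cup \{z\} \in \C(H) \setminus \F \subseteq \C(H) \setminus \C(G^i)$. So, $z \in T$ and $B \cup \{z\} \in \C(H) \setminus \C(G^i)$. The latter set is in $\F$ because $z \notin Y_b$. Conversely, if $z$ belongs to the right-hand side, then $z \notin Y_b$ and $z \in T$. So, $A \cup \{z\} \in \C(H) \setminus \F$, i.e.\ $z \in Y_a$.

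Therefore, we can compute $Y_a \setminus Y_b$ and, by symmetry, $Y_b \setminus Y_a$. We enlarge $a$ by the former and $b$ by the latter. Afterwards, $Y_a=Y_b$, so merging the classes of $a$ and $b$ respects (V3).
\end{proof}

\begin{thm}\label{the:correct}
Every DAG returned by Method C is a common map. Moreover, for every $k$-close common map $H$, some run returns a DAG $K$ with $\C(K) \subseteq \C(H)$ after executing lines 8, 9 and 10 at most $2k$, $kw$ and $k$ times, respectively.
\end{thm}

\begin{proof}
The first statement is ensured by line 5. For the second, consider the run whose guesses are all right for $H$. By Lemmas \ref{lem:stuck}--\ref{lem:merge}, its state is always valid. Line 8 adds a node of $D^*$ to $D$. Line 9 increases $\sum_e |L_e|$, which never decreases and is at most $kw$. Line 10 reduces the number of classes, and only $k$ classes besides $\{0\}$ can ever be created. So, the run halts within the bounds stated. It can only do so in line 5, and $\C(K) \subseteq \C(H)$ by Lemma \ref{lem:mismatch}.
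\end{proof}

\section{Method C is Efficient}\label{sec:efficient}

We now count the runs of Method C. We abandon any run that exceeds the bounds in Theorem \ref{the:correct}.

\begin{proof}[Proof of Theorem \ref{the:main}]
By Theorem \ref{the:correct}, the DAGs returned by all the runs form a list with the required property. A run is determined by the following guesses.
\begin{itemize}
\item The answers in line 7. There are at most $kw+3k$ of them, and at most $2k$ are negative. This gives $(kw)^{O(k)}$ alternatives.
\item For each of at most $2k$ exposures, a node among $O(kw)$, its position in $D$, the sets $L_e$ it joins, and its edges to $D$. This gives $2^{O(k)} w$ alternatives per exposure.
\item For each of at most $k$ edges added to $\E_D$, a subset of $D$. This gives at most $2^{2k}$ alternatives per edge.
\item For each of at most $k$ merges, one among $2^{O(k)} w^2$ alternatives.
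\end{itemize}
Thus, there are at most $2^{O(k^2)} w^{O(k)} \leq 2^{O(k^2)} (\Delta+1)^{O(k)}$ runs.

In a valid state, each of $\F$, $\C(K)$ and $\C(G^i)$ is contained in $\C(H)$, and so has at most $n2^w$ members. So, these families can be listed explicitly, and a run takes time polynomial in $m$, $n$ and $2^w \leq 2^{k+1} N$. Finally, for any positive integer $c$,
\[
w^{ck} \leq (ck)! \, \exp(w) \leq (ck)! \, 4^{k+1} N^2.
\]
Consequently, the overall runtime is $2^{O(k^2)} N^{O(1)}$.
\end{proof}

\section{Being Close to One Expert is not Enough}\label{sec:hard}

Method C builds the consensus DAG by adding to $G^1$. The closeness of the other experts is used only in Lemma \ref{lem:merge}. One may thus hope that it suffices that one expert be nearly right, while the others contribute fragments of the domain. The following theorem shows that it does not.

\begin{thm}\label{the:hard}
CONSENSUS is W[1]-hard with parameter $d-\max_i \npar(G^i)$. This holds even if the size of an instance is taken to be $N$, $\Delta \leq 6$, and all but two nodes are binary.
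\end{thm}

\begin{proof}
We reduce from the following problem, which is W[1]-hard with parameter $\kappa$ \citep{Downey1995}:

{\bf CLIQUE}
\begin{itemize}
\item INSTANCE: An undirected graph $J$ with vertices $1, \ldots, \nu$, and an integer $\kappa \geq 2$.
\item QUESTION: Does $J$ have $\kappa$ pairwise adjacent vertices?
\end{itemize}

Let $r=2^{\kappa+9}+1$, $\varepsilon=2^{\kappa+8}(r-1)$ and $M=\varepsilon+3$. Note that $(r-1)^2>\varepsilon$. We create two nodes $x$ and $y$ with $r$ states. We also create the following binary nodes: A node $u$, five \emph{hubs} $h_0, \ldots, h_4$, and a \emph{row} $c_{g,1}, \ldots, c_{g,\nu M}$ for each $1 \leq g \leq \kappa$. The node $c_{g,pM}$ stands for choosing $p$ as the $g$-th vertex of the clique. The given DAGs are as follows.
\begin{itemize}
\item $G^1$ has the arcs $x \rightarrow u \leftarrow y$, the arcs $h_i \rightarrow h_j$ for $i<j$, an arc from each hub to each row node, and the arcs $c_{g,j} \rightarrow c_{g,j+1}$.
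\item $G^2$ has the arcs $x \rightarrow u \leftarrow y$ and an arc from $u$ to each hub.
\item For all $g<g'$ and all vertices $p$ and $q$ that are equal or non-adjacent in $J$, there is a DAG that we call a \emph{chain}. Its arcs form a directed path that visits
\[
x, \; h_0, \; R_{g,p}^-, \; h_1, \; R_{g,p}^+, \; h_2, \; R_{g',q}^-, \; h_3, \; R_{g',q}^+, \; h_4, \; y
\]
in this order. Here, $R_{g,p}^-$ lists the nodes $c_{g,j}$ with $j \leq (p-1)M$ and $R_{g,p}^+$ those with $j \geq (p+1)M$, by increasing $j$. These lists may be empty.
\end{itemize}
Let $d=\npar(G^1)+\varepsilon$. The parameter is at most $\varepsilon=2^{O(\kappa)}$, and $N \leq 2^{O(\kappa)} \nu^{O(1)}$. It remains to prove that the two instances have the same answer.

Assume that $p_1, \ldots, p_{\kappa}$ is a clique. Call the nodes $s_g=c_{g,p_gM}$ \emph{selected}, and let $\Sigma$ denote the set of them. Every chain passes through a selected node, because $(p,q) \neq (p_g,p_{g'})$. Order the nodes as
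\[
s_1, \ldots, s_{\kappa}, \; x, \; y, \; u, \; h_4, \; h_0, \; h_1, \; h_2, \; h_3,
\]
followed by the remaining row nodes by increasing distance from the selected node of their row. Let $H$ be the DAG with the following parent sets.
\begin{itemize}
\item A selected node has all its predecessors as parents.
\item $Pa_H(x)=Pa_H(y)=\Sigma$ and $Pa_H(u)=\{x,y\}$.
\item A hub has as parents $\Sigma$, $u$ and the earlier hubs. In addition, $y$ is a parent of $h_4$, and $x$ is a parent of $h_0$.
\item Any other row node has as parents the hubs and its neighbor in the row on the side of the selected node.
\end{itemize}
We check the condition in (F2) for each node. There is nothing to check for $x$ or the selected nodes. The set $\Sigma$ separates $y$ from $x$ in $G^1$ and $G^2$ because it has no descendant of $u$, and in a chain because the chain passes through it. The node $u$ is not connected to $\Sigma$ in any given DAG. The predecessors of a hub that are not its parents are among $x$ and $y$. They are not connected to the hub in $G^1$. They are separated from it by $u$ in $G^2$, and by a parent in $\Sigma \cup \{h_0,h_4\}$ in a chain. Finally, in the moral graph of every given DAG, a row node is adjacent only to hubs and to its neighbors in the row. So, deleting the parents of a non-selected row node leaves it connected only to later nodes, and (F1) applies. Thus, $H$ is a common map.

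A member of $\C(H)$ whose head is a non-selected row node is complete in $G^1$, and so it is in $\C(G^1)$. The other members are subsets of the first $\kappa+8$ nodes. The only one that contains both $x$ and $y$ is $\{x,y,u\} \in \C(G^1)$. By Equation \ref{eq:par}, $\npar(H) \leq \npar(G^1)+2^{\kappa+8}(r-1)=d$.

We now prove the opposite. Let $H$ be a common map with $\npar(H) \leq d$, and fix an ordering consistent with it. By Equation \ref{eq:par} and Lemma \ref{lem:intervals}, $H$ has at most $\varepsilon$ edges that are not in $G^1$. Moreover, $\{x,y\}$ is not one of them, because $(r-1)^2>\varepsilon$. Let $Z$ consist of the nodes other than $x$ and $y$ that precede the later of these two. Then, $Z$ separates $x$ from $y$ in $H$ and, thus, in every given DAG. By $G^2$, $Z$ has no hub. So, every node in $Z$ precedes $h_0$, and every chain passes through a row node in $Z$.

We claim that $j'-j<M$ whenever $c_{g,j},c_{g,j'} \in Z$ and $j<j'$. Let $R=\{c_{g,j}, \ldots, c_{g,j'}\}$ and $l=|R|$. Take a node $c \in R$ other than the two that come first in the ordering.
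\begin{description}
\item[Case 1] $c$ precedes $h_0$. Then, every earlier node $c' \in R$ is a parent of $c$ in $H$, by (F3) and the path $c' \leftarrow h_0 \rightarrow c$ in $G^1$.
\item[Case 2] $c$ comes after $h_0$, and so after both ends of $R$. Then, the nearest earlier node on each side of $c$ in the row is a parent of $c$ in $H$, by (F3) and the directed path along the row in $G^1$.
\end{description}
In either case, $c$ has two parents in $R$. So, $H[R]$ has at least $2(l-2)$ arcs, whereas $G^1[R]$ has $l-1$. Thus, $l \leq \varepsilon+3=M$, which proves the claim.

For each row $g$, let $p_g=\lceil j/M \rceil$ where $j$ is the smallest index with $c_{g,j} \in Z$, or $p_g=1$ if there is no such index. By the claim, $Z$ meets neither $R_{g,p_g}^-$ nor $R_{g,p_g}^+$. If $p_g$ and $p_{g'}$ were equal or non-adjacent for some $g<g'$, then the corresponding chain would avoid $Z$, which is a contradiction. Consequently, $p_1, \ldots, p_{\kappa}$ is a clique.
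\end{proof}

Every solution in the proof above has at most $\varepsilon$ more arcs than $G^1$. Therefore, unless FPT $=$ W[1], Theorem \ref{the:main} does not extend to the common maps that are close to $G^1$ alone, whatever function of $k$ replaces $2^{O(k^2)}$.

\section{Discussion}\label{sec:discussion}

In this paper, we have shown that the cost of finding a consensus DAG is governed by how much the experts disagree. If no expert has to accept more than $k$ new arcs, then an exact solution can be found in time that is exponential only in $k$. If just one expert is known to be that close, then no such algorithm exists unless FPT $=$ W[1].

Our results have some limitations. First, Method C finds the best $k$-close common map for the $k$ supplied. A common map with more arcs may have fewer parameters, so certifying optimality may require the larger $k$ in Corollary \ref{cor:main}(2). Second, the runtime is polynomial in the size of the given BNs, conditional probability tables included. For bounded or logarithmic in-degree, it is also polynomial in the size of the DAGs alone. We do not know whether this can be achieved for arbitrary in-degree. Third, we have not tried to optimize the factor $2^{O(k^2)}$, nor have we implemented Method C. Finally, the proof of Theorem \ref{the:hard} uses an unbounded number of experts. It is open whether being close to one expert is enough when there are only two.

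\section*{Appendix: Proofs of Lemmas \ref{lem:three}--\ref{lem:path}}

\begin{proof}[Proof of Lemma \ref{lem:three}]
Let $S \in \C(K)$ have head $c$, and let $t$ be the last node of $S$ in an ordering consistent with $H$. Assume to the contrary that another node $q \in S$ is non-adjacent to $t$ in $H$. Since every edge of $K$ is in $H$, neither $t$ nor $q$ is $c$. Then, $\{t,c,q\}$ is in $\C(K)$ and, thus, in $\C(H)$. Its head in $H$ must be $t$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:intervals}]
Assume that $G \leq H$. Then, $G$ can be turned into $H$ through a sequence of DAGs, by adding arcs and reversing covered arcs, i.e.\ arcs $a \rightarrow b$ with $Pa(b)=Pa(a) \cup \{a\}$. See \citep[Theorem 4]{Chickering2002} or Method G2H in \citep{Pena2011}. Both before and after reversing a covered arc $a \rightarrow b$, the members with head $a$ or $b$ are the sets that meet $\{a,b\}$ and otherwise consist of common parents of $a$ and $b$. So, the reversal does not change the characteristic family. Adding $a \rightarrow b$ adds to the family the interval $[\{a,b\},Pa(b) \cup \{a,b\}]$, all of whose members are new. It increases the size of the largest member, which is the largest in-degree plus one, by at most one. Finally, each interval contains exactly one pair, so there is one interval per new edge.

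We now prove the opposite. Let $p$ be a discrete distribution whose independences are exactly $I(G)$, which exists by \citep{Meek1995}. Let $h(S)$ denote the entropy of $S$ under $p$, and define $\mu$ by $h(S)=\sum_{\emptyset \neq R \subseteq S} \mu(R)$. For any DAG $K$,
\[
\sum_{S \in \C(K)} \mu(S)=\sum_{v} \big( h(Pa_K(v) \cup \{v\})-h(Pa_K(v)) \big) \geq h(V),
\]
with equality iff $p$ factorizes according to $K$. The sum of $\mu$ over an interval $[\{a,b\},T]$ is
\[
h(T)-h(T \setminus \{a\})-h(T \setminus \{b\})+h(T \setminus \{a,b\}) \leq 0.
\]
So, the sum for $H$ is at most the sum for $G$, which is $h(V)$. Thus, $p$ factorizes according to $H$, and $I(H) \subseteq I(G)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
A node is on a hole iff two non-adjacent neighbors of it are joined by a path that avoids the node and its other neighbors. A shortest such path gives the hole.

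Let $a$ and $c$ be non-adjacent neighbors of $b$. Let $X$ be an inclusion-minimal set that separates $a$ from $c$, and let $C_a$ and $C_c$ be their components after deleting $X$. Then, $b \in X$, and every node of $X$ has a neighbor in both components. Any two non-adjacent nodes of $X$ are on a hole, formed by shortest paths between them through $C_a$ and through $C_c$. Thus, $b$ is adjacent to the rest of $X$. If $X$ has two non-adjacent nodes $x$ and $x'$, then $x - b - x'$ is the desired path.

Otherwise, $X$ is complete. Let $C \in \{C_a,C_c\}$. If the subgraph induced by $C \cup X$ has a hole, then the hole meets $C$. If it has none, then it is complete or has two non-adjacent simplicial nodes \citep{Dirac1961}. So, it has a simplicial node in $C$, and this node is simplicial in the whole graph. In either case, $C$ has a node that is simplicial or on a hole. Take a shortest path from $b$ to such a node within $C \cup \{b\}$. The paths for $C_a$ and $C_c$ together form the desired path. Every step takes polynomial time.
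\end{proof}

\end{document}
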